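\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Multitask Regression with Predictor-Specific Sharing and Small Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations per task are needed in multitask regression
when $s$ of $p$ predictors are active and $r$ coefficients depart from values
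shared across $T$ tasks. Li and Li (2026) obtained the rate $\sigma^2d/n$, with
$d=s\log(ep/s)+r\log(esT/r)$, when each task has
$n\gtrsim s\log(ep/s)+\log(pT)$ observations, enough to be fitted alone. Put
$k=\min\{s,r\}$ and $d_1=k\log(ep/k)$. We show that this rate is attainable if
and only if $n\gtrsim k+s\log(ep/s)/T+d_1/\log(ed/d_1)$, a threshold that can
stay bounded as $s$ and $p$ grow. Whenever $n\gtrsim k+s\log(ep/s)/T$, we find
the minimax expected risk up to constants. It contains an additional term
$\sigma^2\{(ep/k)^{2k/(n-k)}-1\}$, paid once for all tasks together. We also
show that the convex sparse pairwise fusion estimator, with a larger fusion
penalty, attains the rate $\sigma^2d/n$ once
$n\gtrsim d_1+\log T+s\log(ep/s)/T$, and that no tuning removes its need for
order $d_1$ observations per task.
\end{abstract}

\section{INTRODUCTION}

Related regressions are usually fitted together because the individual samples
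are small. A theory of multitask regression should therefore answer two
questions: how much accuracy sharing provides, and how small the tasks can be
before that accuracy is lost.

We study the second question in the model of \citet{li2026}. There are $p$
predictors and $T$ tasks. At most $s$ predictors are active. Each predictor has
a most common coefficient across tasks, and at most $r$ entries of the
coefficient matrix are exceptions to these values. With $n$ observations per
task and noise level $\sigma$, their main upper bound (Theorem~3.2 there) gives
squared Frobenius error of order $\sigma^2d/n$ at a fixed confidence level,
where
\[
 d=s\log(ep/s)+r\log(esT/r),
\]
and their lower bound has the same order. The upper bound assumes
\begin{equation}\label{eq:old}
 n\gtrsim s\log(ep/s)+\log(pT).
\end{equation}
Under this condition every task could already be fitted by itself, and adding
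tasks does not relax it.

Two further numbers govern the small-sample problem. No task can contain more
than $k=\min\{s,r\}$ exceptions, and locating $k$ predictors costs
$d_1=k\log(ep/k)$. Our main result is that the rate $\sigma^2d/n$ is attainable
exactly when $n$ is at least of order
\begin{equation}\label{eq:nstar}
 n^*=k+\frac{s\log(ep/s)}{T}+\frac{d_1}{\log(ed/d_1)}.
\end{equation}
More precisely, as soon as $n$ exceeds a constant multiple of the first two
terms, the minimax expected risk has order
\begin{equation}\label{eq:informal}
 \frac{\sigma^2}{n}\left\{s\log\frac{ep}{s}+r\log\frac{esT}{r}\right\}
 +\sigma^2\left\{\left(\frac{ep}{k}\right)^{2k/(n-k)}-1\right\}.
\end{equation}
The second term is the error of a single task that holds $k$ exceptions on
predictors seen nowhere else. It is invisible under \eqref{eq:old} and can
dominate below it. The main work is to show that it is paid only once, with no
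loss in the exponent and no factor depending on $T$, even though the difficult
tasks are unknown and many task designs may be nearly singular.

The estimator attaining \eqref{eq:informal} searches over subsets. We therefore
also revisit the convex estimator of \citet{li2026}. After its fusion penalty
is increased, \eqref{eq:old} can be replaced by
$n\gtrsim d_1+\log T+s\log(ep/s)/T$. Its worst-case risk is infinite under every
tuning when $n\le cd_1$, so it cannot reach $n^*$ in general.

\paragraph{Sparse multitask regression.}
Group-sparse rates are established under restricted eigenvalue conditions by
\citet{lounici2011}. \citet{cai2022} treat simultaneous group and entrywise
sparsity when every observation involves all coordinates. In our problem an
observation involves only one task, which creates the second term of
\eqref{eq:informal}.

\paragraph{Common and individual components.}
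\citet{baron2009} give per-task and pooled measurement bounds for noiseless
recovery. With noise, \citet{asiaee2018} show that a common component can be
learned from the pooled sample, using an incoherence condition and constraints
set at the true norms. Our condition for the convex estimator has this
per-task and pooled form. So does Theorem~3.1 of \citet{li2026}, which does not
select predictors and requires $nT\gtrsim p$. Estimating a shared vector by a
median across tasks, as we do in one step, follows \citet{huang2023}.

\paragraph{Very small samples.}
For a single $k$-sparse regression, \citet{verzelen2012} discovered that the
risk grows as $\exp\{Ck\log(p/k)/n\}$, with different constants in the upper
and lower bounds. \citet{reeves2019} locate a sharp recovery threshold for
binary coefficients. The second term of \eqref{eq:informal} is an instance of
this phenomenon. We prove the single-regression bounds that we need as tools.
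Our contribution is their interaction with sharing across tasks.

Section~\ref{sec:model} gives the model and estimators,
Sections~\ref{sec:minimax} and~\ref{sec:limit} state the results, and the
appendices contain the proofs.

\section{MODEL AND METHODS}\label{sec:model}

Throughout, $T\ge2$, $1\le s\le p$ and $1\le r\le s(T-1)$, and $k,d,d_1,n^*$
are as in the introduction.

\subsection{Multitask Regression}

Task $t$ supplies $y_t=X_t\beta_t^*+e_t$, with $X_t\in\R^{n_t\times p}$. The
matrix $B^*\in\R^{p\times T}$ has columns $\beta_t^*$ and rows $b_j^*$. We write
$n=\min_tn_t$.

\begin{assumption}[Gaussian design and noise]\label{ass}
All design rows and all errors are mutually independent. In task $t$, the rows
have law $N(0,\Sigma_t)$ and the errors have law $N(0,\sigma_t^2)$, where
$c_0I\preceq\Sigma_t\preceq C_0I$ and $0<\sigma_t\le\sigma$. Here
$0<c_0\le1\le C_0$ are fixed.
\end{assumption}

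This is the assumption of \citet{li2026}. Unless stated otherwise, $c$, $C$
and the constants in $\lesssim$ and $\asymp$ depend only on $c_0,C_0$. The
\emph{balanced isotropic model} has $n_t=n$, $\Sigma_t=I$ and
$\sigma_t=\sigma$.

\subsection{The Sharing Class}

For a matrix $B$, let $q_j=\min_{a\in\R}\|b_j-a\one_T\|_0$ be the number of
exceptions in row $j$, and set
\[
 \Theta=\Bigl\{B\in\R^{p\times T}:\ |\{j:b_j\ne0\}|\le s,\quad
 \sum_jq_j\le r\Bigr\}.
\]
The minimax risk in the balanced isotropic model is
\[
 \mathcal R(n)=\inf_{\widehat B}\sup_{B^*\in\Theta}\E\|\widehat B-B^*\|_F^2 .
\]
For $N>l$, define
\[
 \varphi(N,l)=(ep/l)^{2l/(N-l)}-1 .
\]

\subsection{Two Estimators}

Put $\mathcal J(B)=\sum_j\sum_{t<u}|b_{jt}-b_{ju}|$ and
$\|B\|_{2,1}=\sum_j\|b_j\|_2$. The sparse pairwise fusion estimator of
\citet{li2026} is
\begin{equation}\label{eq:sp}
 \widehat B_{\rm SP}\in\arg\min_B\Bigl\{\frac1{2T}\sum_t
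 \frac{\|y_t-X_t\beta_t\|_2^2}{n_t}+\lambda\mathcal J(B)+\nu\|B\|_{2,1}\Bigr\}.
\end{equation}

Our second estimator combines two fits. A \emph{pilot}, built from exponential
weights on $\Theta$, is accurate on most tasks but may make large errors on a
few. A \emph{coarse fit} controls the large errors. It subtracts a baseline
learned from other tasks, selects $k$ predictors jointly for the tasks that
visibly depart from the baseline, and runs a separate subset search only where
this selection fails a check. In each task, the pilot is then projected onto a
ball around the coarse fit. Appendix~\ref{app:upper} specifies each step.

\section{MINIMAX-OPTIMAL ESTIMATION WITH SMALL TASKS}\label{sec:minimax}

We give an upper bound for each estimator, then a lower bound, and then combine
them.

\subsection{Upper Bounds}

For the convex estimator, the cost of finding the active predictors can be
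charged to the pooled sample.

\begin{theorem}[Sparse pairwise fusion with small tasks]\label{thm:fusion}
Suppose Assumption~\ref{ass} holds. Fix $\delta\in(0,1)$, on which the
constants in this theorem may depend. For a sufficiently large fixed
$C_\lambda$, take
\[
 \lambda=\frac{C_\lambda\sigma}{T^2}\sqrt{\frac d{nr}},\qquad
 \nu=\frac{C_\lambda\sigma}{T}\sqrt{\frac d{ns}}.
\]
If, for a sufficiently large $C$,
\begin{equation}\label{eq:fusion-n}
 n\ge C(d_1+\log T),\qquad nT\ge Cs\log(ep/s),
\end{equation}
then for each $B^*\in\Theta$, with probability at least $1-\delta$, every
minimizer satisfies $\|\widehat B_{\rm SP}-B^*\|_F^2\lesssim\sigma^2d/n$.
\end{theorem}

The group penalty is that of \citet{li2026}. In $\lambda^2$, their factor
$\log(esT/r)$ is replaced by the larger factor $d/r$. The next theorem is our
main upper bound. Its sample-size condition contains no logarithms.

\begin{theorem}[Expected risk]\label{thm:upper}
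Suppose Assumption~\ref{ass} holds and
\begin{equation}\label{eq:basic-n}
 n\ge200\,(k+s/T).
\end{equation}
There is an estimator $\widehat B$, depending on $s,r,\sigma,c_0,C_0$, such that
\[
 \sup_{B^*\in\Theta}\E\|\widehat B-B^*\|_F^2
 \lesssim\Gamma\sigma^2\Bigl\{\frac dn+\varphi(n,k)\Bigr\},\qquad
 \Gamma=\begin{cases}1,&r\ge s,\\
 \exp\{Cs\log(ep/s)/(nT)\},&r<s.\end{cases}
\]
\end{theorem}

\begin{remark}[Where the new term comes from]
For intuition, put a $k$-sparse vector of norm $a$ in one task. A wrong set of
$k$ predictors fits this task to the noise level with probability roughly
$(\sigma/a)^{n-k}$. There are about $(ep/k)^k$ such sets, so one of them is
likely to fit until $a^2$ reaches $\sigma^2(ep/k)^{2k/(n-k)}$. Separate subset
searches could incur this error in every task. The theorem shows that a joint
procedure incurs it once.
\end{remark}

\subsection{Matching Minimax Lower Bound}

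\begin{theorem}[Minimax lower bound]\label{thm:lower}
If $n<k$ or $nT<s$, then $\mathcal R(n)=\infty$. If $n\ge2k$ and $nT\ge2s$,
then, for a universal $c>0$,
\[
 \mathcal R(n)\ge c\sigma^2\Bigl\{\frac dn+\varphi(n,k)+T\varphi(nT,s)\Bigr\}.
\]
\end{theorem}

The term $d/n$ is due to \citet[Theorem~3.3]{li2026}.

\begin{corollary}[Minimax risk and optimal sample size]\label{cor}\leavevmode

\emph{(i)} If \eqref{eq:basic-n} holds, and either $r\ge s$ or
$nT\ge s\log(ep/s)$, then
\[
 \mathcal R(n)\asymp\sigma^2\{d/n+\varphi(n,k)\}.
\]

\emph{(ii)} Under Assumption~\ref{ass}, if $n\ge200\,n^*$, the estimator of
Theorem~\ref{thm:upper} has risk at most $C\sigma^2d/n$ on $\Theta$.

\emph{(iii)} For every $M\ge1$ there is $c_M>0$, depending only on $M$, such
that $\mathcal R(n)\le M\sigma^2d/n$ implies $n\ge c_Mn^*$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}.

\begin{remark}[Interpretation]\label{rem:examples}
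We always have $n^*\le3s\log(ep/s)$, so part (ii) covers the whole range
\eqref{eq:old}, now in expectation. The gain can be large at either end of the
range of $r$.

If $r$ is bounded, $p=s^2$ and $T\ge s\log(es)$, then $n^*$ is bounded. A
constant number of observations per task suffices, where \eqref{eq:old} asks
for at least order $s\log s$.

If $r=s(T-1)$, the tasks share only their support. Take $p\asymp s^{1+\alpha}$,
$T\asymp s^\gamma$ and $n=\omega s$, with fixed $\alpha,\gamma>0$ and
$\omega\ge300$. Part (i) gives
$\mathcal R(n)\asymp\sigma^2\{s^\gamma+s^{2\alpha/(\omega-1)}\}$ as
$s\to\infty$. In this range the rate $\sigma^2d/n$ holds exactly when
$\omega\ge1+2\alpha/\gamma$.
\end{remark}

\section{A LIMIT OF PAIRWISE FUSION}\label{sec:limit}

Condition \eqref{eq:fusion-n} contains $d_1$, whereas $n^*$ contains only
$k+d_1/\log(ed/d_1)$. This difference is a property of the convex estimator.

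\begin{theorem}[Fusion needs order $d_1$ observations]\label{thm:limit}
There is a universal $c>0$ with the following property. In the balanced
isotropic model with $n\le cd_1$, every choice of minimizer in \eqref{eq:sp}
has $\sup_{B^*\in\Theta}\E\|\widehat B_{\rm SP}-B^*\|_F^2=\infty$. This holds
for all, possibly data-dependent, $\lambda,\nu\ge0$ with $\lambda+\nu>0$.
\end{theorem}

The proof, in Appendix~\ref{app:limit}, reduces the claim to the known failure
of $\ell_1$ minimization with few measurements \citep{donoho2009}. In the second
example of Remark~\ref{rem:examples}, with $\omega\ge1+2\alpha/\gamma$ and $s$
large, the minimax risk has order $\sigma^2d/n$ while that of fusion is
infinite.

\section{DISCUSSION}

Sharing reduces the sample size that each task needs, as well as the error.
The active predictors can be found from the pooled sample. An individual task
must determine its own exceptions, and the cost of locating them is discounted
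by $\log(ed/d_1)$, because one poorly estimated task matters less when the total
risk is large.

Several questions remain. The estimator of Theorem~\ref{thm:upper} is not
computationally efficient, and we do not know whether an efficient method can
reach $n^*$. Both estimators use $s$, $r$ and $\sigma$. The constant $200$ has
not been optimized, and we give no upper bound below \eqref{eq:basic-n}. When
$r<s$ and $nT\ll s\log(ep/s)$, our two bounds can differ by a factor as large as
$\Gamma$. The average error per task then far exceeds $\sigma^2$ by
Theorem~\ref{thm:lower}, so this gap does not affect the characterization of
$n^*$.

\appendix

\section{PROOFS OF THE UPPER BOUNDS}\label{app:upper}

We state four lemmas, deduce the two theorems, and prove the lemmas in
Section~\ref{app:lemmas}. Unmarked vector norms are Euclidean, $\|\cdot\|_1$ is
entrywise, and $h_t$ denotes column $t$ of a matrix $H$.

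\subsection{Bounds Used in the Upper-Bound Proofs}

\paragraph{Three elementary facts.}
First, since $x\log(eN/x)$ increases on $(0,N]$,
\begin{equation}\label{eq:facts}
 s+r\le d,\qquad 1\le d_1\le s\log(ep/s)\le d,\qquad r\log(esT/r)\le s+kT.
\end{equation}
For the last inequality, use the bound $sT$ if $r\ge s$, and write the left side
as $r\log(es/r)+r\log T$ otherwise.

Second, take $S\subseteq[p]$ with $|S|=s$ and $\mathcal A\subseteq S\times[T]$
with $|\mathcal A|=r$. Partition $S\times[T]$ into \emph{cells}: each entry of
$\mathcal A$ is a cell, and the remaining entries of each row, if any, form one
cell. The matrices that are constant on cells and zero elsewhere form a subspace
of dimension at most $s+r$. The class $\Theta$ is the union of these subspaces,
of which there are at most $\binom ps\binom{sT}r\le e^d$.

Third, sort nonnegative numbers in decreasing order and cut them into
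consecutive blocks of size $b$. The Euclidean norms of the blocks after the
first add up to at most $b^{-1/2}$ times the sum of the numbers. We call this
standard bound the sorted-block inequality.

\paragraph{The ingredient for fusion.}
Let $Z$ have columns $X_t^\top e_t/n_t$, and put
\[
 \epsilon=\sigma\sqrt{d/n},\qquad
 \|H\|_X^2=\sum_t\frac{\|X_th_t\|^2}{n_t},\qquad
 \Omega(H)=\frac{\mathcal J(H)}{T\sqrt r}+\frac{\|H\|_{2,1}}{\sqrt s}.
\]

\begin{lemma}[Noise and design bounds]\label{lem:fusion}
Under Assumption~\ref{ass} and \eqref{eq:fusion-n}, the following hold with
probability at least $1-\delta$, with constants allowed to depend on $\delta$.

\emph{(i)} $|\langle Z,H\rangle|\le C_1\epsilon\{\Omega(H)+\|H\|_F\}$ for all $H$.

\emph{(ii)} $\|H\|_X\ge c\|H\|_F$ whenever $\Omega(H)\le9\|H\|_F$.
\end{lemma}

\paragraph{The ingredients for the expected risk.}
In the next three lemmas, \eqref{eq:basic-n} holds. By rescaling and discarding
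observations, we take $\sigma=1$ and $n_t=n$. Put $c_1=c_0/4$.

\begin{lemma}[Pilot]\label{lem:pilot}
Let $\mathcal T$ contain at least $T/3$ tasks. There are randomized estimators
$\widetilde\beta_t$, $t\in\mathcal T$, using only these tasks, such that for all
$B^*\in\Theta$,
\[
 \E e^{n\Lambda/8}\le e^{C_2d},\qquad
 \Lambda=\sum_{t\in\mathcal T}
 \log\bigl(1+c_1\|\widetilde\beta_t-\beta_t^*\|^2\bigr).
\]
\end{lemma}

Subtracting a baseline leaves regressions $z_t=X_tg_t+e_t$. For
$J\subseteq[p]$, define the residual variance
\[
 v_t(J)=\sigma_t^2+\min_{\operatorname{supp}(b)\subseteq J}
 \|\Sigma_t^{1/2}(g_t-b)\|^2 .
\]
It decreases as $J$ grows, and
\begin{equation}\label{eq:v}
 \sigma_t^2+c_0\|g_{t,J^c}\|^2\le v_t(J)\le\sigma_t^2+C_0\|g_{t,J^c}\|^2 .
\end{equation}
For an integer $1\le r_0\le T$, call these regressions
\emph{$(r_0,\tau)$-regular} if there are a set $K$ of $k$ predictors and a set
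$\mathcal E$ of at most $r_0$ tasks such that
\[
 v_t(K)\le\tau\quad\text{for all }t,\qquad
 v_t(\varnothing)\le\tau\quad\text{for }t\notin\mathcal E .
\]

\begin{lemma}[Baseline]\label{lem:baseline}
There are known numbers $\rho$ and $r_0$, with $1\le\rho\lesssim\Gamma$ and
$r_0\log(eT/r_0)\le12d$, for which the following holds. From any fixed set of at
least $T/3$ tasks one can compute $\widehat a\in\R^p$ such that, for each
$B^*\in\Theta$, the regressions with $g_t=\beta_t^*-\widehat a$ are
$(r_0,\tau)$-regular, where $\tau$ is a function of $(\widehat a,B^*)$ and
\[
 \E[\tau\one\{\tau>\rho\}]\le\rho/T .
\]
\end{lemma}

\begin{lemma}[Coarse fit]\label{lem:coarse}
Consider at most $T$ regressions with fixed $g_t$ that are
$(r_0,\tau)$-regular. Put
\[
 \Phi=1+\varphi(n,k),\qquad \Psi=\Phi+\frac{r_0}n\log\frac{eT}{r_0}.
\]
There are a constant $M\ge1$ and estimators $\check g_t$, which do not use $K$,
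$\mathcal E$ or $\tau$, such that

\emph{(i)} $\sum_t\E\|\check g_t-g_t\|^2\lesssim T(1+\tau)\Psi$;

\emph{(ii)} if $\tau\le1$, then
$\sum_t\E(\|\check g_t-g_t\|^2-M)_+\lesssim\Psi$.
\end{lemma}

Part (ii) is the step that charges $\varphi(n,k)$ only once.

\subsection{Proof of Theorem~\ref{thm:fusion}}

\begin{proof}
Let $H=\widehat B_{\rm SP}-B^*$. At most $Tr$ triples $(j,t,u)$ with $t<u$ have
$b^*_{jt}\ne b^*_{ju}$. Also
$\sum_j\sum_{t<u}(h_{jt}-h_{ju})^2\le T\|H\|_F^2$. These triples therefore
contribute at most $T\sqrt r\|H\|_F$ to $\mathcal J(H)$. The active rows
contribute at most $\sqrt s\|H\|_F$ to $\|H\|_{2,1}$. Hence
\[
 \Omega(B^*+H)-\Omega(B^*)\ge\Omega(H)-4\|H\|_F .
\]
After multiplication by $T$, the penalty in \eqref{eq:sp} is
$C_\lambda\epsilon\Omega(B)$. Optimality and Lemma~\ref{lem:fusion}(i) give
\[
 \tfrac12\|H\|_X^2+C_\lambda\epsilon\{\Omega(H)-4\|H\|_F\}
 \le C_1\epsilon\{\Omega(H)+\|H\|_F\}.
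\]
If $C_\lambda\ge2C_1$, then
$\|H\|_X^2+C_\lambda\epsilon\Omega(H)\le9C_\lambda\epsilon\|H\|_F$. Thus
Lemma~\ref{lem:fusion}(ii) applies and yields $\|H\|_F\lesssim\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
A randomized estimator suffices, because averaging over the randomization does
not increase the risk. Let $\widetilde B$ be the pilot computed from all tasks.
By Jensen's inequality, $\E\Lambda\le8C_2d/n$ and
\[
 c_1\E\|\widetilde B-B^*\|_F^2\le\E e^\Lambda-1\le e^{8C_2d/n}-1 .
\]
If $d\le n$, take $\widehat B=\widetilde B$. From now on let $d>n$, so that
$\Psi\le\varphi(n,k)+13d/n$.

\paragraph{Step 1: Control the large errors.}
Split the tasks into two groups, each of size at least $T/3$. Compute
$\widehat a$ from one group. Conditionally on $\widehat a$, apply
Lemma~\ref{lem:coarse} to the responses $(y_t-X_t\widehat a)/\sqrt\rho$ of the
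other group. These regressions are $(r_0,\tau/\rho)$-regular. Set
$\check\beta_t=\widehat a+\sqrt\rho\,\check g_t$, and repeat with the groups
exchanged. Using part (ii) when $\tau\le\rho$ and part (i) otherwise, each group
satisfies
\begin{equation}\label{eq:large}
 \sum_t\E(\|\check\beta_t-\beta_t^*\|^2-M\rho)_+
 \lesssim\rho\Psi+T\Psi\,\E[\tau\one\{\tau>\rho\}]\lesssim\rho\Psi .
\end{equation}

\paragraph{Step 2: Combine the two fits.}
Let $\widehat\beta_t$ be the projection of $\widetilde\beta_t$ onto the ball with
center $\check\beta_t$ and squared radius $2M\rho$. If this ball contains
$\beta_t^*$, then
\[
 \|\widehat\beta_t-\beta_t^*\|^2
 \le\min\{\|\widetilde\beta_t-\beta_t^*\|^2,8M\rho\}
 \lesssim\rho\log(1+c_1\|\widetilde\beta_t-\beta_t^*\|^2).
\]
If it does not, then
\[
 \|\widehat\beta_t-\beta_t^*\|^2\le4\|\check\beta_t-\beta_t^*\|^2
 \le8(\|\check\beta_t-\beta_t^*\|^2-M\rho)_+ .
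\]
Summing and using \eqref{eq:large} gives
$\E\|\widehat B-B^*\|_F^2\lesssim\rho(\E\Lambda+\Psi)
\lesssim\Gamma\{d/n+\varphi(n,k)\}$.
\end{proof}

\subsection{Proofs of the Four Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:fusion}]
Write $H=a\one_T^\top+G$ with $G\one_T=0$. Each summand is a rowwise orthogonal
projection of $H$, so its Frobenius and $\ell_{2,1}$ norms are at most those of
$H$. From $TG_{jt}=\sum_u(h_{jt}-h_{ju})$ we get
$\|G\|_1\le2\mathcal J(H)/T$.

\emph{Part (i).}
With probability at least $1-\delta/4$, every task has
$\|e_t\|^2\le6\sigma^2n_t$. Given such errors, $\langle Z,V\rangle$ is centered
Gaussian with variance at most $6C_0\sigma^2\|V\|_F^2/n$. Take a $1/2$-net, of
size at most $5^{s+r}$, of the unit sphere of each subspace forming $\Theta$.
A union bound shows that, outside a further event of probability $\delta/4$,
\begin{equation}\label{eq:net}
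 |\langle Z,V\rangle|\le C\epsilon\|V\|_F\qquad\text{for all }V\in\Theta .
\end{equation}
Sort the rows of $a\one_T^\top$ by norm and cut them into blocks of $s$ rows. Do
the same for $G$, and then cut each block of $G$ into sorted blocks of $r$
entries. All the resulting pieces lie in $\Theta$. By the sorted-block
inequality, their Frobenius norms sum to at most
\[
 2\|H\|_F+2\|H\|_{2,1}/\sqrt s+\|G\|_1/\sqrt r\le2\{\|H\|_F+\Omega(H)\}.
\]
Apply \eqref{eq:net} to each piece.

\emph{Part (ii).}
We adapt the projection argument of \citet[Lemma~A.1]{li2026} to a sparse common
vector. Fix a large integer $b$. For disjoint $J,I\subseteq[p]$ with
$|J|=\min\{p,bk\}$ and $|I|\le bs$, let $P_{t,J}$ be the projection onto the
orthogonal complement of the columns of $X_{t,J}$. With probability at least
$1-\delta/2$, for all $t,J,I$ and all vectors $u,w$,
\begin{gather}
 c\|u\|^2\le\|X_{t,J}u\|^2/n_t\le C\|u\|^2,\label{eq:local}\\
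 cT\|w\|^2\le\sum_t\frac{\|P_{t,J}X_{t,I}w\|^2}{n_t}
 \le\sum_t\frac{\|X_{t,I}w\|^2}{n_t}\le CT\|w\|^2.\label{eq:pooled}
\end{gather}
To see this, fix unit vectors $u,w$. By Gaussian conditioning, the variables
$\|P_{t,J}X_{t,I}w\|^2$ are independent multiples of $\chi^2_{n_t-|J|}$, with
multipliers in $[c_0,C_0]$, and $n_t\ge2|J|$. The unprojected forms are such
multiples of $\chi^2_{n_t}$. Bernstein's inequality bounds the probability of a
deviation $c_0/8$ from the mean in \eqref{eq:local} by $2e^{-cn}$. It bounds the
probability of a deviation $c_0T/8$ in either sum of \eqref{eq:pooled} by
$2e^{-cnT}$. The logarithm of the number of tasks, supports and $1/4$-net points
is at most $Cbd_1+\log T$ in the first case and $Cbs\log(ep/s)$ in the second.
Condition \eqref{eq:fusion-n} covers both. The constants in
\eqref{eq:local}--\eqref{eq:pooled} do not depend on $b$.

Suppose column $t$ of $V$ equals $u_t$ on $J$, equals $w$ on $I$, and vanishes
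elsewhere. Applying $P_{t,J}$ and \eqref{eq:pooled} gives
$\sqrt T\|w\|\lesssim\|V\|_X$. Then \eqref{eq:local} and the triangle inequality
give $(\sum_t\|u_t\|^2)^{1/2}\lesssim\|V\|_X+\sqrt T\|w\|\lesssim\|V\|_X$.
Together with the upper bounds, this shows that
\begin{equation}\label{eq:mixed}
 c\|V\|_F\le\|V\|_X\le C\|V\|_F .
\end{equation}

If $\Omega(H)\le9\|H\|_F$, then $\sqrt T\|a\|_1\le9\sqrt s\|H\|_F$ and
\[
 \|G\|_{2,1}\le\min\{\|H\|_{2,1},\|G\|_1\}\le18\sqrt k\,\|H\|_F .
\]
Cut $a\one_T^\top$ into sorted blocks of $bs$ rows, and $G$ into sorted blocks of
$bk$ rows. Inequality \eqref{eq:mixed} applies to the sum of the two leading
blocks and to each later block. The Frobenius norms of the later blocks sum to
at most $27\|H\|_F/\sqrt b$. Thus $\|H\|_X\ge(c-C/\sqrt b)\|H\|_F$, and a large
$b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
We use exponential weights \citep{leung2006} and analyze them through a
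fractional power of the likelihood, as in \citet{zhang2006}. A flat prior
removes any dependence on the size of the coefficients.

Restrict all matrices and cells to the tasks in $\mathcal T$. Let
$\mu=\sum_Vn^{\dim(V)/2}\operatorname{Leb}_V$, summed over the subspaces $V$
forming $\Theta$. Draw $\widetilde B$ with $\mu$-density proportional to
$\exp\{-\frac14\sum_t\|y_t-X_t\beta_t\|^2\}$. Writing $H=B-B^*$, this density is
$f/\mathcal Z$, where
\[
 f(B)=\exp\sum_t\bigl\{\tfrac12e_t^\top X_th_t-\tfrac14\|X_th_t\|^2\bigr\},
 \qquad\mathcal Z=\int f\,d\mu .
\]
Put $W(B)=\prod_t(1+c_1\|h_t\|^2)^{n/4}\ge1$. Integrating the errors and then the
designs gives
\[
 \E f(B)\le\E\exp\Bigl\{-\tfrac18\sum_t\|X_th_t\|^2\Bigr\}\le W(B)^{-2}.
\]

\paragraph{Step 1: Integrate over one subspace.}
Concavity of the logarithm gives
\begin{equation}\label{eq:concave}
 \log\Bigl(1+\sum_ix_i\Bigr)\ge\sum_i\theta_i\log(1+x_i/\theta_i)
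 \qquad\text{if }x_i\ge0,\ \theta_i>0,\ \sum_i\theta_i\le1 .
\end{equation}
Give a cell $\{j\}\times U$ the weight $4/(n|U|)$. At most $k$ rows meet
$\mathcal A$, and every other row of $S$ is one cell of size at least $T/3$. The
cells meeting a given task therefore have total weight at most
$4(k+3s/T)/n\le1$. Apply \eqref{eq:concave} in each task. If $B\in V$ has value
$z_{j,U}$ on the cell $\{j\}\times U$, then
\[
 W(B)^{-1}\le\prod_{\{j\}\times U}\ \prod_{t\in U}
 \Bigl\{1+\frac{c_1n|U|}4(z_{j,U}-b_{jt}^*)^2\Bigr\}^{-1/|U|}.
\]
The component of $\mu$ on $V$ is the product of the measures
$\sqrt{n|U|}\,dz_{j,U}$. By H\"older's inequality, each cell contributes at most
$\int(1+c_1x^2/4)^{-1}dx=2\pi/\sqrt{c_1}$. Hence
\begin{equation}\label{eq:numerator}
 \E\int Wf\,d\mu\le e^d(2\pi/\sqrt{c_1})^{s+r}\le e^{Cd}.
\end{equation}
In particular $\mathcal Z<\infty$ almost surely, so $\widetilde B$ is well
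defined. The left side of \eqref{eq:numerator} equals
$\E[\mathcal ZW(\widetilde B)]$.

\paragraph{Step 2: Bound the normalizing constant.}
Choose $V\ni B^*$ and use the normalized cell indicators as an orthonormal
basis. The cube in $V$ with center $B^*$ and side $(C_0n)^{-1/2}$ has mass
$C_0^{-\dim(V)/2}$ under this component of $\mu$. Let $M_t$ be the covariance of
$h_t$ when $B$ is uniform on the cube. Then
$\|M_t\|_{\rm op}\le1/(C_0n)$ and $n\sum_t\operatorname{tr}M_t\le\dim(V)/C_0$.
By Jensen's inequality and the symmetry of the cube,
\[
 \mathcal Z\ge C_0^{-\dim(V)/2}e^{-Q},\qquad
 Q=\tfrac14\sum_t\operatorname{tr}(X_tM_tX_t^\top).
\]
Here $Q$ is a weighted sum of independent $\chi_1^2$ variables, with weights at
most $1/4$ and total weight at most $\dim(V)\le d$. Thus $\E e^Q\le e^{2d}$ and
$\E\mathcal Z^{-1}\le e^{Cd}$. Finally,
\[
 \E e^{n\Lambda/8}=\E W(\widetilde B)^{1/2}
 \le\{\E[\mathcal ZW(\widetilde B)]\;\E\mathcal Z^{-1}\}^{1/2}\le e^{Cd}.
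 \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:baseline}]
If $r\ge s$ and $d>nT$, take $\widehat a=0$, $r_0=T$ and $\tau=\rho=1$, with $K$
containing the active predictors and $\mathcal E=[T]$.

In all other cases, compute the pilot on the given set $\mathcal T$, of size
$T'\ge T/3$, and let $\widehat a_j$ be a median of
$(\widetilde b_{jt})_{t\in\mathcal T}$. Let $a_j$ be a most common value in
$b_j^*$, and put
\[
 I=\{j:q_j\le T/12\},\qquad\tau=1+C_0\|(\widehat a-a)_I\|^2 .
\]
Choose a $k$-set $K$ containing all rows with $q_j\ge1$. Then $K^c\subseteq I$,
so $v_t(K)\le\tau$ by \eqref{eq:v}. If $r\le T/12$, set $r_0=r$. In this case
$I=[p]$ and all but $r$ tasks have $\beta_t^*=a$, hence
$v_t(\varnothing)\le\tau$. If $r>T/12$, set $r_0=T$. Both choices give
regularity and $r_0\log(eT/r_0)\le12d$.

Call a task good if its summand in $\Lambda$ is at most $8\Lambda/T'$. At most
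$T'/8$ tasks are not good. For $j\in I$, at least $T'/2$ tasks satisfy
$|\widetilde b_{jt}-a_j|\ge|\widehat a_j-a_j|$, and at most $T'/4$ have
$b_{jt}^*\ne a_j$. So at least $T'/8$ good tasks satisfy
$|\widetilde b_{jt}-b_{jt}^*|\ge|\widehat a_j-a_j|$. Summing over $j\in I$,
\[
 \|(\widehat a-a)_I\|^2\le\frac8{T'}\sum_{t\text{ good}}
 \|\widetilde\beta_t-\beta_t^*\|^2\le\frac8{c_1}e^{24\Lambda/T}.
\]
Thus $\tau\le C_3e^{24\Lambda/T}$ with $C_3\ge1$. Set
$\rho=C_3\exp\{1+192C_2d/(nT)\}$. Lemma~\ref{lem:pilot} and Markov's inequality
give
\[
 \Pr(\tau>\rho x)\le(ex)^{-nT/192}\le(ex)^{-T},\qquad x\ge1 .
\]
Integration yields $\E[\tau\one\{\tau>\rho\}]\le2\rho e^{-T}\le\rho/T$. If
$r\ge s$, then $d\le nT$ and $\rho\lesssim1$. If $r<s$, then
$d\le s\log(ep/s)+nT$ by \eqref{eq:facts}, so $\rho\lesssim\Gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coarse}]
Put $A=(30e^5)^2$, $A'=8A^3C_0/c_0$ and $M=2A^4/c_0$.

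\paragraph{Probability bounds used below.}
Use $N\in\{\lfloor n/2\rfloor,n\}$ observations of task $t$. For fixed $J$ with
$|J|\le k$, let $R_t(J)$ be the residual sum of squares of least squares on $J$,
divided by $N$. By Gaussian conditioning, $\chi_t(J)=R_t(J)/v_t(J)$ has the law
of $\chi^2_{N-|J|}/N$. A Chernoff bound gives
\begin{equation}\label{eq:chi}
 \Pr\{\chi_t(J)>Ax\}\le e^{-2nx},\qquad x\ge1 .
\end{equation}
Now let $|J|=k$. Whitening the rows of $(X_{t,J},z_t)$ produces an
$N\times(k+1)$ standard Gaussian matrix $G$. Put
$\kappa_t(J)=N/s_{\min}(G)^2$. For every $b$ supported on $J$,
\begin{equation}\label{eq:kappa}
 \sigma_t^2+\|\Sigma_t^{1/2}(b-g_t)\|^2\le\kappa_t(J)\,\|z_t-X_tb\|^2/N .
\end{equation}
In particular $v_t(J)\le\kappa_t(J)R_t(J)$, and the least-squares fit on $J$ has
squared error at most $\kappa_t(J)R_t(J)/c_0$. A bound of \citet{chen2005}, in
the form of \citet[Proposition~A.3]{halko2011}, gives, for $N\ge k+1\ge2$ and
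$u>0$,
\[
 \Pr\{s_{\min}(G)\le u\}\le\{eu\sqrt N/(N-k)\}^{N-k}.
\]
Since $N\ge2k$ and $(N-k)/2\ge n/5$, it follows that for $x\ge1$,
\begin{equation}\label{eq:kappatail}
 \Pr\{\kappa_t(J)>30x\}\le x^{-(N-k)/2},\qquad
 \Pr\{\kappa_t(J)>\sqrt A\,x\}\le e^{-n}x^{-n/5}.
\end{equation}

The \emph{separate fit} of task $t$ is least squares over all $k$-sparse
vectors, using all $n$ observations. Its squared error $\ell_t$ satisfies
$c_0\ell_t\le\tau\chi_t(K)\max_{|J|=k}\kappa_t(J)$, with $N=n$. Since
$\binom pk\le\Phi^{(n-k)/2}$, we obtain
$\Pr\{c_0\ell_t>30A\tau\Phi x^2\}\le2x^{-n/5}$. For $x\ge2$, we have
$2^{k+1}x^{-n/5}\le x^{-5}$. A union bound therefore gives
\begin{equation}\label{eq:separate}
 \E\max_{t\in\mathcal U}\ell_t^2\lesssim\tau^2\Phi^2
 \qquad\text{for every fixed set $\mathcal U$ of at most $2^k$ tasks.}
\end{equation}

\paragraph{The estimator.}
Take two disjoint subsamples of size $\lfloor n/2\rfloor$ in each task. From now
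on, $R_t,\chi_t,\kappa_t$ refer to the first subsample and
$R_t',\chi_t',\kappa_t'$ to the second. Define
\[
 L=1+\frac1n\log\frac T{r_0}\le\Psi,\qquad
 \psi(x)=\min\{(x-A)_+^2,\Psi\},
\]
\[
 F=\{t:R_t(\varnothing)>AL\},\qquad
 \widehat K\in\arg\min_{|J|=k}\sum_{t\in F}\psi(R_t(J)).
\]
There are three kinds of task.
\begin{itemize}
\item[(a)] If $t\notin F$, set $\check g_t=0$.
\item[(b)] If $t\in F$ and $R_t'(\widehat K)\le A'\Psi$, let $\check g_t$ be
least squares on $\widehat K$ in the second subsample.
\item[(c)] Otherwise let $\check g_t$ be the separate fit.
\end{itemize}
By \eqref{eq:kappa}, the squared errors in the three cases are at most
$AL\kappa_t(K)/c_0$, $A'\Psi\kappa_t'(\widehat K)/c_0$ and $\ell_t$. The set
$\widehat K$ is independent of the second subsamples, so \eqref{eq:kappatail} and
\eqref{eq:separate} prove part (i). For part (ii), assume $\tau\le1$, and note
that $r_0e^{-n}\le\Psi$.

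\paragraph{Step 1: Tasks of kind (a).}
Let $\eta_t=(AL\kappa_t(K)-A^2)_+$. For $t\notin F$, inequality \eqref{eq:kappa}
with $b=0$ gives
\begin{equation}\label{eq:screen}
 c_0\|g_t\|^2\le v_t(\varnothing)\le A^2+\eta_t .
\end{equation}
Since $\eta_t\le A(L-1)\kappa_t(K)+A(\kappa_t(K)-A)_+$,
\begin{equation}\label{eq:eta}
 \sum_{t\in\mathcal E}\E\eta_t\lesssim r_0(L-1+e^{-n})\le\Psi .
\end{equation}
Tasks outside $\mathcal E$ have $\|g_t\|^2\le1/c_0\le M$. Hence tasks of kind (a)
contribute $O(\Psi)$ to the sum in part (ii).

\paragraph{Step 2: The quality of $\widehat K$.}
Write $\widehat v_t=v_t(\widehat K)$ and
\[
 w_t=\min\{(\widehat v_t-2A^2)_+,\Psi\},\qquad D=\Psi^{-1}\sum_tw_t .
\]
We show that
\begin{equation}\label{eq:D}
 \E D^4\lesssim1 .
\end{equation}
For $t\notin\mathcal E$ we have $w_t=0$. For $t\in\mathcal E\setminus F$, use
\eqref{eq:screen}. For $t\in\mathcal E\cap F$, use
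$\widehat v_t\le\kappa_t(\widehat K)R_t(\widehat K)$ and
$xy\le2A^2+(x-A)_+^2+(y-A)_+^2$. By the definition of $\widehat K$,
\begin{equation}\label{eq:three}
 \Psi D\le\sum_{t\in\mathcal E}\min\{\eta_t,\Psi\}
 +\sum_t\one\{t\in F\}\psi(R_t(K))
 +\max_{|J|=k}\sum_{t\in\mathcal E}\psi(\kappa_t(J)).
\end{equation}

For $t\notin\mathcal E$, \eqref{eq:chi} gives
$\Pr(t\in F)\le e^{-2nL}\le(r_0/T)^2$. Therefore
\begin{equation}\label{eq:F}
 \E|F|\le\sum_t\Pr(t\in F)^{1/2}\le2r_0 .
\end{equation}
Also $\E\psi(R_t(K))^2\lesssim e^{-2n}$ by \eqref{eq:chi}. By Cauchy--Schwarz,
the second sum in \eqref{eq:three} has mean $O(r_0e^{-n})$. Thus each of the
first two sums has independent terms in $[0,\Psi]$ and mean $O(\Psi)$. Expanding
the fourth power shows that each has fourth moment $O(\Psi^4)$.

For the third term, fix $J$ and put $Y_t=\psi(\kappa_t(J))$. Since
$A+\sqrt y\ge\sqrt A(1+y)^{1/4}$, inequality \eqref{eq:kappatail} gives
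$\Pr(Y_t>y)\le e^{-n}(1+y)^{-n/20}$ for $y\ge0$. Take
$\theta=n\log(1+\Psi)/(40\Psi)$. By concavity,
$e^{\theta y}\le(1+y)^{n/40}$ on $[0,\Psi]$, so
\[
 \E e^{\theta Y_t}\le1+\theta e^{-n}\int_0^\infty(1+y)^{-n/40}dy
 \le\exp(\theta e^{-n}).
\]
The $Y_t$ are independent, and there are at most $e^{d_1}$ sets $J$. The third
term therefore exceeds $r_0e^{-n}+(d_1+u)/\theta$ with probability at most
$e^{-u}$. Now $n\log(1+\Psi)\ge n\log\Phi\ge2d_1$, so
$1/\theta\le d_1/\theta\le20\Psi$. This term also has fourth moment $O(\Psi^4)$,
which proves \eqref{eq:D}.

\paragraph{Step 3: Tasks of kind (b).}
Condition on the first subsamples, and abbreviate
$\kappa'=\kappa_t'(\widehat K)$ and $\chi'=\chi_t'(\widehat K)$. For a task of
kind (b),
\[
 c_0\|\check g_t-g_t\|^2\le\kappa'\min\{\widehat v_t\chi',A'\Psi\}
 \le2A^2\kappa'\chi'+\kappa'(\chi'+A')w_t .
\]
The tails \eqref{eq:chi} and \eqref{eq:kappatail} give
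$\E(\kappa'\chi'-A^2)_+\lesssim e^{-n}$ and $\E\kappa'(\chi'+A')\lesssim1$,
conditionally. As $c_0M=2A^4$, these tasks contribute at most
$C(e^{-n}\E|F|+\Psi\E D)$. This is $O(\Psi)$ by \eqref{eq:D} and \eqref{eq:F}.

\paragraph{Step 4: Tasks of kind (c).}
These tasks are selected using the same data as their separate fits. A union
bound over all tasks would cost a power of $T$, so we rank the tasks instead.
Order them as $t(1),t(2),\ldots$ by decreasing
$x_t=\|g_{t,K\setminus\widehat K}\|^2$, with ties broken by index. The order
depends on the data only through the subset $K\setminus\widehat K$ of $K$. For
each $i$, the task $t(i)$ therefore lies in a fixed set of at most $2^k$ tasks,
and \eqref{eq:separate} gives
\begin{equation}\label{eq:rank}
 \E\ell_{t(i)}^2\lesssim\Phi^2 .
\end{equation}

By \eqref{eq:v} and $v_t(K)\le1$,
\[
 c_0x_t\le\widehat v_t\le1+C_0/c_0+C_0x_t .
\]
Suppose $D<i$. One of the first $i$ tasks then has $w_t\le\Psi D/i<\Psi$, so
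$c_0x_{t(i)}\le2A^2+\Psi D/i$. Consequently
\[
 \widehat v_{t(i)}\le\frac{A'}{2A}\Bigl(1+\frac{\Psi D}i\Bigr).
\]
Let $\mathcal B_i$ be the event that $t(i)$ is of kind (c). When $D<i$, it
requires $\chi'_{t(i)}(\widehat K)>A\min\{\Psi,i/D\}$. Both $t(i)$ and $D$ are
determined by the first subsamples, and
$n\Psi\ge r_0\log(eT/r_0)\ge\log T$. Hence \eqref{eq:chi} gives
\[
 \Pr(\mathcal B_i\mid\text{first subsamples})\le T^{-2}+(D/i)^4 .
\]
This bound is trivial when $D\ge i$. By \eqref{eq:D}, \eqref{eq:rank} and
Cauchy--Schwarz,
\[
 \sum_i\E[\ell_{t(i)}\one_{\mathcal B_i}]
 \lesssim\Phi\sum_{i\le T}(T^{-1}+i^{-2})\lesssim\Psi .
\]
Adding Steps 1, 3 and 4 proves part (ii).
\end{proof}

\section{PROOF OF THE MINIMAX LOWER BOUND}\label{app:lower}

The class $\Theta$ contains two ordinary sparse regressions: one confined to a
single task, and one common to all tasks. The following lemma applies to both.
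We take $\sigma=1$ and prove the lemma last.

\begin{lemma}[One sparse regression]\label{lem:single}
There is a universal $\eta\in(0,1)$ with the following property. Let
$1\le l\le p$, $N\ge2l$, $q=\lfloor p/l\rfloor$ and $a=\eta q^{l/(N-l)}$. Observe
$y=X\beta+e$, where $X\in\R^{N\times p}$ and $e$ have independent standard
Gaussian entries. If $a\ge1$, the minimax squared-error risk over $l$-sparse
$\beta$ is at least $a^2/4$.
\end{lemma}

\subsection{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A matrix whose first column is $k$-sparse and whose other columns vanish lies in
$\Theta$. This is a regression with $(N,l)=(n,k)$. The matrix $\beta\one_T^\top$
with $s$-sparse $\beta$ also lies in $\Theta$. This is a regression with
$(N,l)=(nT,s)$, and averaging the columns of an estimator shows that its risk
is multiplied by $T$.

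If $N<l$ in either case, put the prior $N(0,\omega^2I_l)$ on a fixed support. The
design has a null direction on that support, so the Bayes risk is at least
$\omega^2$. Let $\omega\to\infty$.

Now let $N\ge2l$ in both cases. Theorem~3.3 of \citet{li2026} states that
$\mathcal R(n)\ge cd/n$ for every $n$. Since $q\ge p/(2l)$,
\[
 1+\varphi(N,l)\le(2eq)^{2l/(N-l)}\le4e^2a^2/\eta^2 .
\]
If $a\ge1$, Lemma~\ref{lem:single} gives the corresponding term of the theorem.
If $a<1$, then $\varphi(N,l)$ is bounded, and $e^x-1\le xe^x$ gives
$\varphi(N,l)\lesssim l\log(ep/l)/N$. The corresponding term is then $O(d/n)$.
Averaging the three lower bounds completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
In parts (i) and (ii), condition \eqref{eq:basic-n} holds and $\Gamma\lesssim1$.
Part (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. In part
(ii), $4d_1/n\le\log(ed/d_1)$, so
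\[
 \varphi(n,k)\le e^{4d_1/n}-1\le\frac{4d_1}ne^{4d_1/n}\le\frac{4ed}n .
\]

For part (iii), finiteness of the risk forces $n\ge k$ and $nT\ge s$. Put
$x=d_1/n$ and $z=s\log(ep/s)/(nT)$. Theorem~\ref{thm:lower} at sample size $2n$
gives
\[
 Md/n\ge\mathcal R(n)\ge\mathcal R(2n)\ge c\{e^x-1+T(e^z-1)\}.
\]
Since $e^x-1\ge xe^{x/2}$, we obtain $e^{x/2}\le CMd/d_1$, and so
$x\le C_M\log(ed/d_1)$. By \eqref{eq:facts}, $d/n\le T(z+2)$. Thus
$e^z-1\le CM(z+2)$ and $z\le C_M$. Each term of \eqref{eq:nstar} is therefore at
most $C_Mn$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:single}}

\begin{proof}
We show that a posterior draw usually misses half of the true support. Bounding
the marginal likelihood from below and then taking a first moment is a version
of the planting trick \citep{achlioptas2008}.

\paragraph{Step 1: Reduce to a prior integral.}
Form $l$ disjoint blocks of $q$ predictors. Under the prior $\Pi$, each block
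independently has one uniformly placed nonzero coefficient, with value uniform
on $[a/\sqrt l,2a/\sqrt l]$. Draw $\beta\sim\Pi$, and let $b$ be a posterior draw
given $(X,y)$. The Bayes risk is $\frac12\E\|b-\beta\|^2$. Let $j(b,\beta)$ count
the blocks in which the two positions differ. Each such block contributes at
least $2a^2/l$ to $\|b-\beta\|^2$. It suffices to prove
$\Pr\{j(b,\beta)\le l/2\}\le1/2$.

Let $\phi$ be the standard Gaussian density on $\R^N$, and put
$f_X(y)=\int\phi(y-Xb)\Pi(db)$. The ball $\{\|y\|^2\le40Na^2\}$ has volume
$v\le(Ca)^N$. It contains $y$ with probability at least $7/8$, because
$\E\|y\|^2\le5Na^2$. The probability that $y$ lies in the ball and
$f_X(y)\le1/(8v)$ is at most $1/8$. For fixed $b$ and $\beta$,
$\E\phi(y-Xb)=\{2\pi(2+\|b-\beta\|^2)\}^{-N/2}$. Bayes' formula now gives
\begin{equation}\label{eq:plant}
 \Pr\{j(b,\beta)\le l/2\}\le\frac14+(Ca)^N
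 \iint_{j(b,\beta)\le l/2}(1+\|b-\beta\|^2)^{-N/2}\,\Pi(db)\Pi(d\beta).
\end{equation}

\paragraph{Step 2: Bound the integral.}
Under $\Pi\otimes\Pi$, exactly $j$ positions differ with probability at most
$\binom ljq^{-(l-j)}$. Given such positions,
\[
 1+\|b-\beta\|^2\ge u_j+\|w\|^2,\qquad u_j=1+ja^2/l,
\]
where $w\in\R^{l-j}$ lists the coefficient differences at the matching
positions. Its density is at most $(\sqrt l/a)^{l-j}$. By \eqref{eq:concave} and
$N\ge2l$, we have $(1+\|w\|^2)^{-N/2}\le\prod_i(1+lw_i^2)^{-1}$. After rescaling,
\[
 \int(u_j+\|w\|^2)^{-N/2}dw\le u_j^{-(N-l+j)/2}(\pi/\sqrt l)^{l-j}.
\]
The last term of \eqref{eq:plant} is therefore at most
\[
 C^N\sum_{j\le l/2}\binom ljq^{-(l-j)}(a^2/u_j)^{(N-l+j)/2}.
\]
We have $(a^2/u_j)^{j/2}\le e^l$, because $a^2/u_j\le l/j$ for $j\ge1$. The
weighted arithmetic--geometric mean inequality gives $u_j\ge a^{2j/l}$, so
\[
 (a^2/u_j)^{(N-l)/2}\le a^{(N-l)(1-j/l)}\le\eta^{N/4}q^{l-j}.
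\]
The last term of \eqref{eq:plant} is thus at most $(C\eta^{1/4})^N$, which is at
most $1/4$ for a small universal $\eta$.
\end{proof}

\section{PROOF OF THE LIMIT FOR PAIRWISE FUSION}\label{app:limit}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Theorem~\ref{thm:lower}, we may assume $\omega=n/k\ge1$. The condition
$n\le cd_1$ then gives
\begin{equation}\label{eq:pn}
 \log(p/n)\ge\omega/c-1-\log\omega\ge(1/c-1)\omega .
\end{equation}

\paragraph{Step 1: Failure of $\ell_1$ minimization.}
Let $\beta$ be the indicator of the first $k$ predictors, and let
$x_1,\ldots,x_p\in\R^n$ be the columns of $X_1$. Let $\beta'$ minimize $\|b\|_1$
subject to $X_1b=X_1\beta$, and put $\Delta=\|\beta\|_1-\|\beta'\|_1$. If
$\Delta=0$, linear programming duality gives $u$ with $u^\top X_1\beta=k$ and
$|x_j^\top u|\le1$ for all $j$. With probability at least $3/4$, we have
$\|X_1\beta\|\le2\sqrt{nk}$, and any such $u$ has $\|u\|\ge1/(2\sqrt\omega)$. The
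half-space $\{x:x^\top u>1\}$ then contains no $x_j$, although its Gaussian
measure is at least $\varepsilon=e^{-C\omega}$.

By the $\varepsilon$-net theorem \citep{haussler1987,blumer1989}, if
$p\ge C(n/\varepsilon)\log(e/\varepsilon)$, then with probability at least $3/4$,
$p$ independent draws from a distribution on $\R^n$ meet every half-space of
measure at least $\varepsilon$. For small $c$, \eqref{eq:pn} implies this
condition. Hence $\Pr(\Delta>0)\ge1/2$.

\paragraph{Step 2: Increase the signal.}
Let $B$ and $B'$ have first columns $\beta$ and $\beta'$, and zeros elsewhere.
Take $B^*=mB\in\Theta$ with $m>0$, and put $H=\widehat B_{\rm SP}-B^*$. The
penalty $P=\lambda\mathcal J+\nu\|\cdot\|_{2,1}$ is a seminorm. It satisfies
$P(V)\le\gamma\|V\|_1$, where $\gamma=\lambda(T-1)+\nu>0$, with equality if $V$
has only one nonzero column. The matrices $mB+H$ and $mB'+H$ have the same
fitted values, so optimality gives
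\[
 \gamma m\|\beta\|_1-\gamma\|H\|_1\le P(mB+H)\le P(mB'+H)
 \le\gamma m\|\beta'\|_1+\gamma\|H\|_1 .
\]
Thus $\|H\|_1\ge m\Delta/2$ under any tuning. Since $\Delta$ depends only on
$X_1$, the risk tends to infinity with $m$.
\end{proof}

\end{document}
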